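# The Coverage Gap of Full and Randomly Split Conformal Prediction under Markovian Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Full Conformal Prediction (CP) and CP with a random split ignore the order of the data. We determine how much coverage they can lose on a Markov trajectory of length $n$ when the learning algorithm is arbitrary. If the chain has a square-integrable transition density and maximal correlation below one, the loss is at most $\sqrt{\alpha(1-\alpha)t_{\rm kem}/n}$ plus an explicit lower-order term. Here $t_{\rm kem}$ is a version of Kemeny's constant, which can be far larger than the mixing time. For every such chain we find the exact asymptotic worst-case loss of full CP. Unless the data are i.i.d., the worst-case loss of both methods has order exactly $n^{-1/2}$, whereas a sequential split loses $O(\ln(n)/n)$. We also quantify what thinning gains.

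## 1. Introduction

CP wraps a learning algorithm and returns, for a new covariate $X_{n+1}$, a set $C_n(X_{n+1})$ that contains the response with probability $1-\alpha$ (Vovk et al., 2005). The algorithm need not be accurate or stable, but the data must be exchangeable.

Zheng and Proutiere (2024) study CP when the data form a Markov chain. They begin by replacing the usual random division into training and calibration data with a chronological one. For this sequential split they bound the coverage gap by $\sqrt{t_{\rm mix}\ln(n)/n}$, up to a constant, and they reduce it further by keeping one sample in $K$. Barber and Pananjady (2025) later showed that the sequential split loses only $O(t_{\rm mix}\ln(n)/n)$, even without thinning.

This paper asks what that first replacement is worth. Full CP and randomly split CP never look at the time order, and we call such methods *order-blind*. Their algorithm is trained on temporal neighbours of the calibration points, and it may exploit this. *(a) How much coverage can an order-blind method lose? (b) Is the loss governed by the mixing time?*

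**Contributions.**

1. We prove a finite-sample bound for all order-blind methods, with no stability assumption and no thinning. Its leading term is $\sqrt{\alpha(1-\alpha)t_{\rm kem}/n}$, where $t_{\rm kem}=\sum_l\sigma_l^2/(1-\sigma_l^2)$ and the $\sigma_l$ are the nontrivial singular values of the kernel.

2. For every chain satisfying our assumption, we show that the worst-case gap of full CP is $(c_\alpha+o(1))/\sqrt n$, with an explicit constant $c_\alpha$. The worst case of a random split has the same order. For lazy reversible chains and training fraction $\theta$, its constant lies between $\sqrt\theta\,c_\alpha$ and $c_\alpha$.

3. We compute the effect of thinning, and we give chains with mixing time at most 2 for which $c_\alpha$ is arbitrarily large.

## 2. Related Work

Sequentially split CP under dependence is analysed in the two papers above, by Oliveira et al. (2024), and by Zhai et al. (2026). Their arguments use the fact that the score is fixed before the calibration period. For full CP, the total variation bound of Barber et al. (2023) allows any algorithm, but it does not vanish with $n$ on a fixed dependent chain. Chernozhukov et al. (2018) obtain vanishing bounds when the estimated scores are consistent. Jiang et al. (2026) show that the jackknife can fail on time series, and they repair it for stable algorithms by leaving out a window. We know of no earlier rate for order-blind methods with arbitrary algorithms.

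Unordered dependent samples have been studied elsewhere. Grigorenko (1979) identified the symmetric σ-field of a countable Markov chain, a qualitative precursor of our Proposition 4.1. Our assumption on the kernel is the condition for impossibility of strong detection in the broken sample problem (Bai and Hsing, 2005; Jiao et al., 2025). Work on expander walks compares an unordered trajectory with an i.i.d. sample (Cohen et al., 2021; Jeronimo et al., 2025). That distance does not vanish with $n$, so it cannot give our result.

Our main argument rearranges segments of the trajectory. It borrows from the block switches of Diaconis and Freedman (1980), the path rotations of Pósa (1976), and the blocking technique (Yu, 1994).

## 3. Preliminaries

### 3.1 Markovian data

Let $Z_i=(X_i,Y_i)$, $i\in\mathbb Z$, be a stationary Markov chain on a standard Borel space, with kernel $P$ and stationary law $\pi$. The adjoint $P^*$ in $L^2(\pi)$ is the kernel of the reversed chain.

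**Assumption 1.** We have $P(z,dz')=p(z,z')\pi(dz')$. With $g=p-1$,

$$\chi:=\|g\|_{L^2(\pi\otimes\pi)}<\infty,\qquad \rho:=\sup\{\|Pf\|_2:\ \pi(f)=0,\ \|f\|_2\le1\}<1 .$$

The assumption holds, for instance, for every finite irreducible chain with positive holding probabilities. Reversibility is not required. We put $t_{\rm rel}=1/(1-\rho)$.

**Kemeny time.** Write the singular value decomposition as $g(z,z')=\sum_l\sigma_lu_l(z)v_l(z')$, with $\rho=\sigma_1\ge\sigma_2\ge\dots>0$. The families $(u_l)$ and $(v_l)$ are orthonormal and centered, with $Pv_l=\sigma_lu_l$ and $P^*u_l=\sigma_lv_l$. Define

$$\kappa(z)=\sum_l\frac{\sigma_l^2}{1-\sigma_l^2}\,u_l(z)^2,\qquad t_{\rm kem}=\pi(\kappa)=\sum_l\frac{\sigma_l^2}{1-\sigma_l^2}.$$

Then $\chi^2\le t_{\rm kem}\le t_{\rm rel}\chi^2$. On $q$ states, $t_{\rm kem}+q-1$ is Kemeny's constant of the chain $PP^*$, that is, its mean hitting time of a $\pi$-distributed target.

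### 3.2 Order-blind Conformal Prediction

Let $m=n+1$. A *bag* is a multiset, and $+$ denotes the union of bags. Write $B_i^j$ for the bag of $Z_i,\dots,Z_j$, and $B=B_1^m$.

*Full CP* uses a score $s(z,B)$, which may involve fitting any model to the bag. With $S_j=s(Z_j,B)$ and an independent uniform variable $U$, the response $Y_m$ is excluded from $C_n(X_m)$ when

$$\#\{j:S_j>S_m\}+U\,\#\{j:S_j=S_m\}\le\alpha m .$$

*Randomly split CP* draws a uniform subset $T\subset[n]$ of size $N$ and builds a score from the bag of $(Z_i)_{i\in T}$. It then applies the same rule to the $m-N$ indices outside $T$.

In both cases, the probability of miscoverage given the data has the form $\phi(Z_m,B)$, where

$$0\le\phi\le1,\qquad \frac1m\sum_{j=1}^m\phi(Z_j,B)=\alpha. \tag{1}$$

We call any method with this property *order-blind*. For bounded $\phi$, set

$$\gamma(\phi)=\mathbb E\,\phi(Z_m,B)-\frac1m\sum_{j=1}^m\mathbb E\,\phi(Z_j,B).$$

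For an order-blind method, this is the signed coverage gap $\mathbb P[Y_m\notin C_n(X_m)]-\alpha$. The usual choice $U=1$ only enlarges the set, so it inherits our lower bounds on coverage.

### 3.3 Notation

We take $n\ge3$ and $\alpha\in(0,1)$. The letter $C$ denotes a universal constant that may change between occurrences. The law of $B_1^k$ is $\mu_k$. The Hellinger distance between finite measures is $d_H(\lambda,\lambda')=(\int(\sqrt{d\lambda}-\sqrt{d\lambda'})^2)^{1/2}$. Our remainder term is

$$\varepsilon_n=t_{\rm rel}^4(\ln n)^{5/2}\Big(\frac{1+\chi^2}{n}\Big)^{3/4}.$$

## 4. Order-Blind CP for Markov Chains

Assumption 1 holds throughout this section. The proofs are in Appendix A.

### 4.1 Marginal coverage

An ordered stretch of the chain stays correlated with its two neighbours however long it is. Its bag does not.

**Proposition 4.1.** There is a universal $C_0\ge2$ such that, with $\Theta=C_0(1+\chi^2)t_{\rm rel}^4\ln^2n$, for all $0\le k\le n$,

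$$d_H\big(\mathrm{Law}(Z_0,B_1^k,Z_{k+1}),\ \pi\otimes\mu_k\otimes\pi\big)\le h_k:=\min\Big\{\sqrt2,\ \sqrt{\Theta/(k+1)}\Big\}.$$

This estimate can be bootstrapped into a first-order expansion of the gap. Define

$$w_l=\frac{\sigma_l}{1-\sigma_l^2}(v_l-\sigma_lu_l),\qquad \xi_n(z)=\sum_lu_l(z)\,\frac1{\sqrt n}\sum_{i=1}^nw_l(Z_i).$$

**Proposition 4.2.** Let $Z'\sim\pi$ be independent of the chain. For every measurable $\phi$ with $|\phi|\le1$,

$$\Big|\gamma(\phi)+\frac1{\sqrt n}\,\mathbb E\big[\phi(Z',B_1^n+Z')\,\xi_n(Z')\big]\Big|\le C\varepsilon_n .$$

A typical calibration point has both predecessors and successors in the bag, while the test point has only predecessors. The term $\xi_n(z)/\sqrt n$ is the trace that the successors of $z$ would leave in the bag.

**Theorem 4.1.** Every order-blind method satisfies

$$\big|\mathbb P[Y_{n+1}\in C_n(X_{n+1})]-(1-\alpha)\big|\le\frac{\min\big\{\sqrt{\alpha(1-\alpha)t_{\rm kem}},\ \tfrac12\pi(\sqrt\kappa)\big\}}{\sqrt n}+C\varepsilon_n .$$

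The bound with $\frac12\pi(\sqrt\kappa)$ holds for $|\gamma(\phi)|$ whenever $0\le\phi\le1$. It therefore also transfers other guarantees from exchangeable to Markovian data, such as the $1-2\alpha$ guarantee of the jackknife+ with a symmetric algorithm (Barber et al., 2021).

If the chain starts from another law $\nu$, one can discard its first $r$ samples. This adds $\|\nu P^r-\pi\|_{TV}$ to the bound.

### 4.2 Worst-case coverage

Let $G_1,G_2,\dots$ be independent standard Gaussians. Define

$$\xi=\sum_l\frac{\sigma_l}{\sqrt{1-\sigma_l^2}}G_lu_l,\qquad \Lambda_\alpha(f)=\max\{\pi(\varphi f):\ 0\le\varphi\le1,\ \pi(\varphi)=\alpha\},\qquad c_\alpha=\mathbb E\Lambda_\alpha(\xi).$$

**Theorem 4.2.** Fix the chain. Then $c_\alpha\ge\frac13\min(\alpha,1-\alpha)\,\pi(\sqrt\kappa)$, which is positive unless the data are i.i.d.

(1. Full CP) With the supremum taken over all scores,

$$\lim_{n\to\infty}\sqrt n\,\sup\gamma(\phi)=c_\alpha .$$

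The limit is the same for the supremum of $|\gamma(\phi)|$ over all order-blind methods.

(2. Random split) Let $N/n\to\theta\in(0,1)$. With the supremum taken over all training algorithms,

$$\sqrt{\frac{\theta}{\theta+\omega(1-\theta)}}\;c_\alpha\le\liminf_{n\to\infty}\sqrt n\sup\gamma(\phi)\le\limsup_{n\to\infty}\sqrt n\sup\gamma(\phi)\le c_\alpha .$$

Here $\omega=(1+\rho)/(1-\rho)$ in general, and one can take $\omega=1$ if $P$ is reversible with nonnegative spectrum.

The leading term of Theorem 4.1 is thus optimal for each individual chain, up to a factor depending only on $\alpha$. Moreover, Assumption 1 implies geometric $\beta$-mixing, under which the sequential split loses $O(\ln(n)/n)$ (Barber and Pananjady, 2025). On every dependent chain in our class, splitting chronologically therefore improves the worst-case loss by a factor of order at least $\sqrt n/\ln n$.

## 5. Order-Blind CP with Thinning

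Suppose the method only uses $Z_{m-K},Z_{m-2K},\dots$. Section 4 then applies with kernel $P^K$ and sample size $\lfloor n/K\rfloor$. The blocking bound of Zheng and Proutiere (2024), of order $(n/K)\beta(K)$, requires $K$ to grow with $n$. Here $K$ may stay fixed.

**Corollary 5.1.** Let $P$ be reversible and satisfy Assumption 1 with $\rho>0$. For fixed $K$, the worst-case gap of thinned full CP is $(c_{\alpha,K}+o(1))/\sqrt n$, where

$$c_{\alpha,K}=\mathbb E\Lambda_\alpha\Big(\sum_l\sqrt{\frac{K\sigma_l^{2K}}{1-\sigma_l^{2K}}}\;G_lu_l\Big).$$

This constant is nonincreasing in $K$, and

$$\sqrt K\rho^K\,\mathbb E\Lambda_\alpha(G_1u_1)\le c_{\alpha,K}\le\sqrt K\rho^{K-1}c_\alpha .$$

## 6. Examples

In the first three examples, the covariates form a Markov chain and each response is drawn independently given its covariate. Then $p$ is the transition density of the covariate chain. Each of these chains is a random walk on a finite group, so $\kappa\equiv t_{\rm kem}$. For fixed $\alpha$, the constant $c_\alpha$ then has order $\sqrt{t_{\rm kem}}$.

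**The lazy walk on $\mathbb Z/q\mathbb Z$.** Here $t_{\rm kem}=q^2/6+O(q)$, which has the order of the mixing time. The asymptotic worst-case gap has order $\sqrt{t_{\rm mix}/n}$.

**A sticky chain.** On $q$ states, stay put with probability $1/2$ and otherwise resample uniformly. Then $t_{\rm mix}\le2$, but $t_{\rm kem}=(q-1)/3$.

Theorem 4.1 becomes informative once $n$ exceeds $\chi^2=(q-1)/4$ by a logarithmic factor. Such a requirement is necessary, apart from the logarithm. Let $n\to\infty$ with $q/n\to\infty$. Give score 1 to the points whose covariate appears only once in the bag, and score 0 to the others. The fraction of points with score 1 tends to $1/4$, while the test point has score 1 with probability tending to $1/2$. For $\alpha<1/4$, the miscoverage tends to $2\alpha$.

**The hypercube.** On $\{\pm1\}^d$, independently keep each coordinate with a fixed probability $\lambda\in(0,1)$ and otherwise resample it. Then $t_{\rm mix}=O(\ln d)$, but $t_{\rm kem}\ge\chi^2=(1+\lambda^2)^d-1$. Thinning with $d\lambda^{2K}\le1$ brings $\chi^2$ below $e-1$.

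**The Gaussian AR(1) model.** Let $X_{i+1}=\lambda X_i+\text{noise}$ with $|\lambda|<1$, and let $Y_i=X_{i+1}$. Consecutive samples share a coordinate, so $P$ has no density. For $K\ge2$, Mehler's formula shows that $P^K$ has singular values $|\lambda|^{l(K-1)}$, $l\ge1$. Keeping every second sample is therefore enough for our results to apply.

## 7. Conclusion

On a dependent chain satisfying Assumption 1, order-blind CP can lose coverage of order $n^{-1/2}$ and no more. The constant depends on the whole singular value decomposition of the kernel, and the mixing time does not control it. Our lower bounds use scores tailored to the chain, and particular algorithms may do much better. We have not determined the exact constant for the random split or the optimal remainder. We also do not know whether $C\sqrt{t_{\rm kem}/n}$ alone bounds the gap for all $n$.

## Appendix A. Proofs

### A.1 Notation and two inequalities

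Write $t=t_{\rm rel}$ and $R=\lceil2t\ln n\rceil$. Choose a version of $p$ whose rows and columns all integrate to one. Time reversal preserves Assumption 1 and the values of $\chi$ and $\rho$.

The distance $d_H$ does not increase under Markov kernels. By Cauchy–Schwarz,

$$\Big|\int f\,d(\lambda-\lambda')\Big|\le d_H(\lambda,\lambda')\big(\|f\|_{L^2(\lambda)}+\|f\|_{L^2(\lambda')}\big). \tag{2}$$

Let $\Psi$ take values in a Hilbert space. The variables $\Psi(Z_i,Z_{i+1})$ have correlation at most $\rho^{j-1}$ at lag $j\ge1$. Hence, for any finite index set $I$,

$$\mathbb E\Big\|\frac1{|I|}\sum_{i\in I}\Psi(Z_i,Z_{i+1})-\mathbb E\Psi\Big\|^2\le\frac{3t}{|I|}\,\mathbb E\|\Psi(Z_0,Z_1)\|^2. \tag{3}$$

### A.2 Proof of Proposition 4.1

Put $r=2R$, $L=\lfloor k/(6R+3)\rfloor$ and $\eta=(1+\chi^2)t^2R/L$. Since $d_H^2\le2$ for probability measures, it suffices to prove $d_H^2\le C\eta$ when $L\ge1$ and $\eta\le1/100$. In that case $\eta\ge1/n$, $\chi\le n$ and $\rho^L\le n^{-200}$.

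Let $M=L/(12t^2)$ and

$$\mathcal S=\{x:\ \|g(x,\cdot)\|_2^2\le M,\ \|g(\cdot,x)\|_2^2\le M\}.$$

Markov's inequality gives $\pi(\mathcal S^c)\le24\eta/R$.

**Step 1: a rearrangement identity.** For $s\le R$, let $I_s=\{3sL-L+1,\dots,3sL\}$ and $I_{r+1-s}=k-I_s$. Given $\mathbf i\in I_1\times\dots\times I_r$, cut the path $Z_1,\dots,Z_k$ after each $i_s$. This gives segments numbered $0,\dots,r$, each with at least $2L+1$ points. Let $a_s$ and $b_s$ be the first and last points of segment $s$. For $f,f'\ge0$, define

$$W(f,f')=L^{-r}\sum_{\mathbf i}f(a_r)f'(b_0)\prod_{s=1}^rp(b_s,a_{s-1})\prod_{s=0}^r\mathbf 1_{\mathcal S}(a_s)\mathbf 1_{\mathcal S}(b_s).$$

List the segments in the opposite order, keeping the order within each segment. The new cuts are $k-i_{r+1-s}\in I_s$. This map is an involution on pairs (path, $\mathbf i$). It preserves the bag and the product of $\pi^{\otimes k}$ with counting measure, and it exchanges $(a_0,b_r)=(Z_1,Z_k)$ with $(a_r,b_0)$.

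The path density times $\prod_sp(b_s,a_{s-1})$ consists of within-segment factors and of $\prod_sp(b_{s-1},a_s)p(b_s,a_{s-1})$. It is therefore invariant under the involution, as are the indicators. Thus, for every $\psi\ge0$,

$$\mathbb E\big[\psi(B_1^k)f(Z_1)f'(Z_k)W(1,1)\big]=\mathbb E\big[\psi(B_1^k)W(f,f')\big]. \tag{4}$$

Add independent variables $z,z'\sim\pi$ to the probability space, and set

$$\Delta=p(z,Z_1)p(Z_k,z'),\qquad W_0=W(1,1),\qquad W_1=W(p(z,\cdot),p(\cdot,z')).$$

Under $\Delta\cdot\mathbb P$, the triple $(z,B_1^k,z')$ has the law of $(Z_0,B_1^k,Z_{k+1})$. Under $\mathbb P$, it has the product law. By (4), its image measures under $\Delta W_0\cdot\mathbb P$ and $W_1\cdot\mathbb P$ coincide. Since $\Delta$ integrates to one over $(z,z')$, the distance to be bounded is at most

$$\|\sqrt{W_0}-1\|_{L^2(\mathbb P)}+\|\sqrt{W_1}-1\|_{L^2(\mathbb P)}. \tag{5}$$

From now on, $W$ denotes either $W_0$ or $W_1$, and $(f,f')$ is the corresponding pair of probability densities.

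**Step 2: independent blocks.** The variable $W$ depends only on $z,z',Z_1,Z_k$ and the $r$ blocks $(Z_i,Z_{i+1})_{i\in I_s}$. Let $\mathbb P'$ make these independent while keeping their marginal laws.

The $j$-step density $p_j$ satisfies $\|p_j-1\|_2\le\chi\rho^{j-1}$, and the time gaps are at least $2L$. The two joint laws are therefore within $(r+1)\chi\rho^{2L-1}\le n^{-2}$ in total variation.

Under $\mathbb P'$, the points $(a_s,b_s)_s$ have joint density $\prod_sp(b_{s-1},a_s)$. Multiplying it by $\prod_sp(b_s,a_{s-1})$ gives the density of two independent chains, $a_0,b_1,a_2,\dots$ and $b_0,a_1,b_2,\dots$, all of whose marginals are $\pi$. Integrating first over $z,z'$ and then using a union bound, we get

$$1\ge\mathbb E'W\ge1-(2r+2)\pi(\mathcal S^c)\ge1-C\eta. \tag{6}$$

Under $\mathbb P$, the density of the same points has one extra factor $p_j(a_s,b_s)$ per segment, with $j\ge2L$. For $a,b\in\mathcal S$,

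$$p_j(a,b)=1+\langle g(a,\cdot),P^{j-2}g(\cdot,b)\rangle\le1+M\rho^L.$$

Hence $\mathbb EW\le(1+M\rho^L)^{r+1}\mathbb E'W\le\mathbb E'W+1/n$. A maximal coupling and Cauchy–Schwarz give $\mathbb E\sqrt W\ge\mathbb E'\sqrt W-1/n$. Together,

$$\mathbb E(\sqrt W-1)^2\le\mathbb E'(\sqrt W-1)^2+3/n. \tag{7}$$

**Step 3: a majorant.** For even $s$, define the positive random operator

$$(A_s\psi)(x)=\frac1L\sum_{i\in I_s}\mathbf 1_{\mathcal S}(Z_i)\,p(Z_i,x)\,\psi(Z_{i+1})+P^*(\mathbf 1_{\mathcal S^c}P\psi)(x).$$

Its mean is $P^*P$. For odd $s$, use its time reversal,

$$(A_s\psi)(x)=\frac1L\sum_{i\in I_s}\mathbf 1_{\mathcal S}(Z_{i+1})\,p(x,Z_{i+1})\,\psi(Z_i)+P(\mathbf 1_{\mathcal S^c}P^*\psi)(x).$$

With $i_0=0$ and $i_{r+1}=k$, we have $p(b_s,a_{s-1})=p(Z_{i_{s+1}},Z_{i_{s-1}+1})$. The sum defining $W$ thus factorizes over even and odd cuts. Dropping some indicators and adding nonnegative terms gives

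$$W\le\overline W:=(A_2A_4\cdots A_rf)(Z_1)\cdot(A_{r-1}\cdots A_3A_1f')(Z_k).$$

Under $\mathbb P'$, the two factors are independent and have mean one.

**Step 4: the variance of the majorant.** Condition on $z$. Let $f_0=f$ and $f_{s+1}=A_{r-2s}f_s$ for $s<R$. Put

$$x_s=\mathbb E'\|f_s-\pi(f_s)\|_2^2,\qquad y_s=\mathbb E'\pi(f_s)^2.$$

The sequence $\pi(f_s)$ is a martingale, so $1=y_0\le y_1\le\dots\le y_R$.

Apply (3), conditionally on $f_s$, to $\Psi(a,b)=\mathbf 1_{\mathcal S}(a)g(a,\cdot)f_s(b)$. Its second moment is at most $2\chi^2\pi(f_s)^2+2M\|f_s-\pi(f_s)\|_2^2$. Apply (3) also to $\mathbf 1_{\mathcal S}(a)f_s(b)$. We obtain

$$x_{s+1}\le\Big(\rho^4+\frac{6tM}L\Big)x_s+\frac{6t\chi^2}Ly_s,\qquad y_{s+1}\le y_s+\frac{3t}L(x_s+y_s).$$

Since $\rho^4+6tM/L\le1-1/(2t)$, the first inequality gives, for $s\le R$,

$$x_s\le\Big(1-\frac1{2t}\Big)^sx_0+\frac{12\eta}{R}\,y_R.$$

Summing the second then gives $y_R-1\le6t^2x_0/L+4\eta y_R$. Also $x_R\le x_0/n+12\eta y_R$. The conditional variance of the first factor of $\overline W$ is therefore

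$$x_R+y_R-1\le C(\eta+t^2x_0/L).$$

The mean of $x_0$ over $z$ is at most $\chi^2$, so this factor has variance at most $C\eta$. The second factor is treated by time reversal. Hence $\mathbb E'(\overline W-1)^2\le C\eta$.

Finally, $(\sqrt W-1)^2\le2(\overline W-W)+2(\overline W-1)^2$. By (6), the right side has $\mathbb P'$-mean at most $C\eta$. Inequalities (7) and (5) complete the proof. ∎

### A.3 Proof of Proposition 4.2

For finite signed measures on bags, let $\lambda\lambda'$ be the image of $\lambda\otimes\lambda'$ under union. Let $\|\cdot\|$ be the variation norm, so that $\|\lambda\lambda'\|\le\|\lambda\|\|\lambda'\|$. Write $[x]$ for the point mass at the bag $\{x\}$.

Let $F_k^+(x)$ and $F_k^-(x)$ be the laws of $B_1^k$ and $B_{-k}^{-1}$ given $Z_0=x$. Proposition 4.1 implies

$$\int d_H(F_k^\pm(x),\mu_k)^2\,\pi(dx)\le h_k^2. \tag{8}$$

**Lemma A.1.** For $1\le j\le b\le m$, the law of $(Z_j,\ B_1^{j-1}+B_{j+1}^b,\ Z_{b+1})$ is within Hellinger distance $2h_{j-1}+h_{b-j}$ of $\pi\otimes\mu_{b-1}\otimes\pi$.

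*Proof.* By the Markov property and (8), replacing $B_1^{j-1}$ with an independent copy costs $h_{j-1}$. Making $(Z_j,B_{j+1}^b,Z_{b+1})$ independent costs $h_{b-j}$. The first replacement, applied to a path of length $b-1$, also shows that $d_H(\mu_{j-1}\mu_{b-j},\mu_{b-1})\le h_{j-1}$. ∎

Call a kernel $Q_z(x)\ge0$ *admissible* if it integrates to one in each variable and $\|Q-1\|_{L^2(\pi\otimes\pi)}\le\chi$. The kernels $1$ and $p(z,x)$ are admissible. If $Q_z$ is admissible, so are $PQ_z$ and $P^*Q_z$.

**Lemma A.2.** Let $Q$ be admissible, $1\le b\le n$ and $|\phi|\le1$. Define

$$\mathcal L(\psi)=\int\mathbb E\Big[\big\{Q_z(Z_1)\psi(Z_1)-\pi(Q_z\psi)\big\}\,\phi(z,B_1^b,Z_{b+1})\Big]\pi(dz).$$

If $f$ is a probability density and $e=\|\sqrt f-1\|_2$, then $|\mathcal L(f-1)|\le C(e\sqrt{h_b}+e^2)$.

*Proof.* We have $|\mathcal L(\psi)|\le2\|\psi\|_1$ and $f-1=2(\sqrt f-1)+(\sqrt f-1)^2$. It thus suffices to show $|\mathcal L(\psi)|\le C\sqrt{h_b}\|\psi\|_2$, and we may assume $h_b<1$.

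The function $\int Q_z(x)\phi(z,\cdot,\cdot)\pi(dz)$ is bounded by one. By (2), Proposition 4.1 and Lemma A.1, replacing $Q_z(Z_1)\psi(Z_1)$ with $Q_z(Z_j)\psi(Z_j)$ changes $\mathcal L(\psi)$ by at most $2\|\psi\|_2(h_{b-1}+2h_{j-1}+h_{b-j})$. Averaging over $j$ gives

$$|\mathcal L(\psi)|\le Ch_b\|\psi\|_2+\int\mathbb E\Big|\frac1b\sum_{j=1}^b(Q_z\psi)(Z_j)-\pi(Q_z\psi)\Big|\,\pi(dz).$$

The function $V(x)=\int Q_z(x)^2\pi(dz)$ has mean at most $1+\chi^2$. Split $\psi$ according to whether $V\le v$. By (3), the part with $V\le v$ contributes at most $\sqrt{3tv/b}\,\|\psi\|_2$ to the integral. The other part contributes at most

$$2\|\psi\mathbf 1_{V>v}\|_1\le2\sqrt{(1+\chi^2)/v}\,\|\psi\|_2.$$

With $v=\sqrt{b(1+\chi^2)/t}$, the total is at most $C(t(1+\chi^2)/b)^{1/4}\|\psi\|_2\le C\sqrt{h_b}\|\psi\|_2$. ∎

**Step 1: cutting a link has a second-order cost.** For $a+b\le n$, put $\delta_{a,b}=h_a^{3/2}+h_b^{3/2}$. Its average over $a+b=n$, or over $a+b=n-1$, is at most $C(\Theta/n)^{3/4}$.

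Write $F_a^-(x)(dB')=f_{B'}(x)\mu_a(dB')$. Each $f_{B'}$ is a probability density, and (8) gives $\int\|\sqrt{f_{B'}}-1\|_2^2\,\mu_a(dB')\le h_a^2$. Apply Lemma A.2 to $f_{B'}$ and to a test function of the union $B'+B_1^b$, then integrate over $B'$. The resulting bound is $C(h_a\sqrt{h_b}+h_a^2)\le C\delta_{a,b}$.

Taking $Q\equiv1$, and also reversing time, yields

$$\int\|F_{a+b}^\pm(x)-\mu_aF_b^\pm(x)\|\,\pi(dx)\le C\delta_{a,b},\qquad\|\mu_{a+b}-\mu_a\mu_b\|\le C\delta_{a,b}. \tag{9}$$

The second inequality follows by integrating inside the first. Both are trivial if $b=0$.

Taking a general admissible $Q$, with test functions that ignore $Z_{b+1}$, yields for $b\ge1$

$$\int\Big\|\int Q_z(x)\big(F_a^-(x)-\mu_a\big)\big([x]F_{b-1}^+(x)-\mu_b\big)\pi(dx)\Big\|\,\pi(dz)\le C\delta_{a,b}. \tag{10}$$

Below, $\lambda_z\approx\lambda'_z$ means $\int\|\lambda_z-\lambda_z'\|\pi(dz)\le C(\Theta/n)^{3/4}$.

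**Step 2: the missing successors.** Given $Z_{a+1}=z$, the bag of the other $n$ points has law $F_a^-(z)F_b^+(z)$, where $a+b=n$. Expand

$$F_a^-F_b^+=F_a^-\mu_b+\mu_aF_b^+-\mu_a\mu_b+(F_a^--\mu_a)(F_b^+-\mu_b).$$

By (2), (8) and Cauchy–Schwarz, the last term has integrated norm at most $4h_ah_b\le C\delta_{a,b}$. Applying (9) to the other three terms gives

$$F_n^-(z)-\frac1m\sum_{a+b=n}F_a^-(z)F_b^+(z)\ \approx\ -\big(F_n^+(z)-\mu_n\big). \tag{11}$$

Integrating $\phi(z,\cdot+z)$ against the left side, and then over $z\sim\pi$, gives exactly $\gamma(\phi)$.

**Step 3: identifying the right side.** Let $\mathrm{First}(f)$, $\mathrm{Last}(f)$ and $\mathrm{Avg}(f)$ be the images under $B_1^n$ of $\mathbb P$ weighted by $f(Z_1)$, $f(Z_n)$ and $\frac1n\sum_{i\le n}f(Z_i)$, respectively. Then

$$\mathrm{Avg}(Q_z)=\frac1n\sum_{a+b=n,\ b\ge1}\int Q_z(x)F_a^-(x)[x]F_{b-1}^+(x)\,\pi(dx).$$

Write $F_a^-=\mu_a+(F_a^--\mu_a)$. By (9), the first part is $\approx\mathrm{First}(Q_z)$. By (10) and then (9), the second part is

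$$\approx\int Q_z(x)F_n^-(x)\pi(dx)-\mu_n=\mathrm{Last}(PQ_z)-\mu_n.$$

This gives the first relation below. The second is its time reversal, applied to $PQ_z$:

$$\mathrm{Avg}(Q_z)\approx\mathrm{First}(Q_z)+\mathrm{Last}(PQ_z)-\mu_n,$$

$$\mathrm{Avg}(PQ_z)\approx\mathrm{Last}(PQ_z)+\mathrm{First}(P^*PQ_z)-\mu_n.$$

Subtracting,

$$\mathrm{First}(Q_z)-\mathrm{First}(P^*PQ_z)\approx\mathrm{Avg}((I-P)Q_z).$$

Sum this over the admissible kernels $Q_z^s=(P^*P)^sp(z,\cdot)$ for $0\le s<R$. We have $\mathrm{First}(Q_z^0)=F_n^+(z)$ and $\|Q_z^s-1\|_2\le\rho^{2s}\|g(z,\cdot)\|_2$. Moreover,

$$\sum_{s\ge0}(I-P)Q_z^s=\sum_lu_l(z)w_l .$$

Replacing $\mathrm{First}(Q_z^R)$ with $\mu_n$ and completing the series costs at most $3t\chi\rho^{2R}\le3t\chi/n^4$. Therefore

$$\int\big\|F_n^+(z)-\mu_n-n^{-1/2}\xi_n(z)\cdot\mu_n\big\|\,\pi(dz)\le CR(\Theta/n)^{3/4}\le C\varepsilon_n,$$

where $\xi_n(z)$ is viewed as a function of the bag. Combining this with (11) proves the proposition. ∎

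### A.4 Proof of Theorem 4.1

The variables

$$M_{l,i}=\frac{\sigma_l}{1-\sigma_l^2}\big(v_l(Z_i)-\sigma_lu_l(Z_{i-1})\big)$$

are martingale differences in $i$. They are orthogonal in $l$ and have variances $\sigma_l^2/(1-\sigma_l^2)$. Also,

$$\sum_{i=1}^nw_l(Z_i)=\sum_{i=1}^nM_{l,i}+\frac{\sigma_l^2}{1-\sigma_l^2}\big(u_l(Z_0)-u_l(Z_n)\big). \tag{12}$$

Thus $\xi_n(z)$ is the sum of a martingale term with variance $\kappa(z)$ and a boundary term whose $L^2(\pi\otimes\mathbb P)$ norm is at most $2t\chi/\sqrt n$. In Proposition 4.2, the boundary term contributes at most $2t\chi/n\le C\varepsilon_n$.

Subtracting a constant from $\phi$ leaves $\gamma(\phi)$ unchanged. Applying Proposition 4.2 to $\phi-\frac12$ gives

$$|\gamma(\phi)|\le\frac{\pi(\sqrt\kappa)}{2\sqrt n}+C\varepsilon_n.$$

For the other bound, (1) gives $\frac1m\sum_j(\phi(Z_j,B)-\alpha)^2\le\alpha(1-\alpha)$. By Lemma A.1 with $b=m$,

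$$\mathbb E(\phi(Z',B_1^n+Z')-\alpha)^2\le\alpha(1-\alpha)+C\sqrt{\Theta/n}.$$

Applying Proposition 4.2 to $\phi-\alpha$ and using Cauchy–Schwarz yields

$$|\gamma(\phi)|\le\Big(\sqrt{\alpha(1-\alpha)}+C(\Theta/n)^{1/4}\Big)\sqrt{t_{\rm kem}/n}+C\varepsilon_n.$$

Since $t_{\rm kem}\le\Theta$, the theorem follows. ∎

### A.5 Proof of Theorem 4.2

**The lower bound on $c_\alpha$.** For centered $f$, the function $\varphi=\alpha+\min(\alpha,1-\alpha)(\mathbf 1_{f>0}-\pi(f>0))$ is feasible in the definition of $\Lambda_\alpha$. Hence $\Lambda_\alpha(f)\ge\frac12\min(\alpha,1-\alpha)\|f\|_1$. The bound follows because $\xi(z)\sim\mathcal N(0,\kappa(z))$ and $\mathbb E|G_1|>2/3$.

**Reduction to finitely many modes.** The case $g=0$ is trivial. Otherwise, fix a finite $D$ not exceeding the rank of $g$, and set

$$\mathbf u=(u_l)_{l\le D},\qquad \mathbf w=(w_l)_{l\le D},\qquad \zeta_n(B)=n^{-1/2}\sum_{x\in B}\mathbf w(x).$$

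Normalized sums of stationary, ergodic, square-integrable martingale differences are asymptotically Gaussian, with the covariance of one difference (Billingsley, 1961). By (12), $\zeta_n(B)$ therefore converges in law to

$$\zeta\sim\mathcal N(0,\Sigma),\qquad\Sigma=\mathrm{diag}\big(\sigma_l^2/(1-\sigma_l^2)\big)_{l\le D}.$$

It is also bounded in $L^2$. The modes $l>D$ of $\xi_n$ have $L^2$ norm at most $\tau_D+o(1)$, where $\tau_D^2=\sum_{l>D}\sigma_l^2/(1-\sigma_l^2)$.

Let $j$ be uniform on $[m]$. By Lemma A.1, the total variation distance between the laws of $(Z',B_1^n+Z')$ and $(Z_j,B)$ tends to zero. Under both laws, $\langle\zeta_n(B),\mathbf u(z)\rangle$ is uniformly integrable, because one factor is bounded in $L^2$ and the other has a fixed square-integrable law. Adding $Z'$ to $B_1^n$ changes this quantity by $O(n^{-1/2})$ in $L^1$. Proposition 4.2 thus gives, uniformly in $|\phi|\le1$,

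$$\Big|\sqrt n\,\gamma(\phi)+\mathbb E\,\frac1m\sum_{j=1}^m\phi(Z_j,B)\langle\zeta_n(B),\mathbf u(Z_j)\rangle\Big|\le\tau_D+o(1). \tag{13}$$

For $J\subset[m]$ and $\mathbf a\in\mathbb R^D$, define

$$\Lambda_J(\mathbf a)=\max\Big\{-\frac1{|J|}\sum_{j\in J}\varphi_j\langle\mathbf a,\mathbf u(Z_j)\rangle:\ 0\le\varphi_j\le1,\ \sum_{j\in J}\varphi_j=\alpha|J|\Big\}.$$

The maximum is attained by the conformal rejection probabilities on $J$ for the score $-\langle\mathbf a,\mathbf u\rangle$. Let $\Lambda(\mathbf a)=\Lambda_\alpha(-\langle\mathbf a,\mathbf u\rangle)$, which is convex, Lipschitz and positively homogeneous.

Suppose $J$ is independent of the data and $|J|\to\infty$. For fixed $\mathbf a$, the empirical law of $\langle\mathbf a,\mathbf u(Z_j)\rangle$ over $J$ converges in probability in Wasserstein-1 distance, by (3). Hence $\Lambda_J(\mathbf a)\to\Lambda(\mathbf a)$ in probability. The Lipschitz constant of $\Lambda_J$ is at most $|J|^{-1}\sum_{j\in J}|\mathbf u(Z_j)|$, which converges in $L^2$. This gives locally uniform convergence and uniform integrability, so that

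$$\mathbb E\Lambda_J(\mathbf a_n)\to\mathbb E\Lambda(\mathbf a)\quad\text{whenever }\mathbf a_n\to\mathbf a\text{ in law and }\sup_n\mathbb E|\mathbf a_n|^2<\infty. \tag{14}$$

**Full CP.** By (13) and (14), uniformly over order-blind methods,

$$\pm\sqrt n\,\gamma(\phi)\le\mathbb E\Lambda_{[m]}(\pm\zeta_n(B))+\tau_D+o(1)=\mathbb E\Lambda(\zeta)+\tau_D+o(1).$$

For the score $s(z,B)=-\langle\zeta_n(B),\mathbf u(z)\rangle$, the same relations give $\sqrt n\,\gamma(\phi)\ge\mathbb E\Lambda(\zeta)-\tau_D-o(1)$. Finally, $|\mathbb E\Lambda(\zeta)-c_\alpha|\le\tau_D$, because $\Lambda_\alpha$ is 1-Lipschitz in $L^1(\pi)$ and $\xi$ is symmetric. Letting $D$ increase to the rank of $g$ proves part 1 and the upper bound of part 2.

**Random split.** Choosing $j$ uniformly and then a training set avoiding $j$ is equivalent to choosing $T\subset[m]$ of size $N$ uniformly and then $j\notin T$. The average in (13) can therefore be computed over the complement of such a $T$.

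Let $\hat\zeta_n=\sqrt n\,N^{-1}\sum_{i\in T}\mathbf w(Z_i)$ and $\Gamma=\pi(\mathbf w\mathbf w^\top)$. By the ergodic theorem, almost surely the population $(\mathbf w(Z_i))_{i\le m}$ satisfies Lindeberg's condition and its covariance tends to $\Gamma$. Under these conditions, the central limit theorem for sampling without replacement (Hájek, 1960) shows that, given the data, $\hat\zeta_n-\frac nm\zeta_n(B)$ converges in law to $\mathcal N(0,\Gamma_\theta)$, where $\Gamma_\theta=\frac{1-\theta}\theta\Gamma$.

Set $\tilde\zeta_n=\Sigma(\Sigma+\Gamma_\theta)^{-1}\hat\zeta_n$, and use the score $-\langle\tilde\zeta_n,\mathbf u\rangle$. It depends only on the training bag. The pair $(\zeta_n(B),\tilde\zeta_n)$ is bounded in $L^2$ and converges in law to a Gaussian pair $(\zeta,\tilde\zeta)$ with

$$\mathbb E[\zeta\mid\tilde\zeta]=\tilde\zeta,\qquad\mathrm{Cov}(\tilde\zeta)=\Sigma(\Sigma+\Gamma_\theta)^{-1}\Sigma.$$

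The rejection probabilities $\varphi_j$ attain $\Lambda_{T^c}(\tilde\zeta_n)$ and are feasible at every other argument. So for every $\delta>0$,

$$-\frac1{|T^c|}\sum_{j\notin T}\varphi_j\langle\zeta_n(B),\mathbf u(Z_j)\rangle\ge\frac{\Lambda_{T^c}(\tilde\zeta_n)-\Lambda_{T^c}(\tilde\zeta_n-\delta\zeta_n(B))}{\delta}.$$

Take expectations, apply (13) and (14), and then let $\delta\downarrow0$. The Gaussian vector $\tilde\zeta$ is nondegenerate, so $\Lambda$ is almost surely differentiable at it. Dominated convergence and homogeneity give

$$\liminf_n\sqrt n\,\gamma(\phi)+\tau_D\ge\mathbb E\langle\nabla\Lambda(\tilde\zeta),\zeta\rangle=\mathbb E\langle\nabla\Lambda(\tilde\zeta),\tilde\zeta\rangle=\mathbb E\Lambda(\tilde\zeta).$$

It remains to compare covariances. For $\mathbf a\in\mathbb R^D$, put $v=\sum_{l\le D}a_l\sigma_lv_l/(1-\sigma_l^2)$. Then

$$\mathbf a^\top\Gamma\mathbf a=\|(I-P)v\|_2^2\le\omega\big(\|v\|_2^2-\|Pv\|_2^2\big)=\omega\,\mathbf a^\top\Sigma\mathbf a.$$

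In general, the inequality follows from the triangle inequality and $\|Pv\|_2\le\rho\|v\|_2$. For reversible $P$ with nonnegative spectrum, it follows from $(1-\sigma)^2\le1-\sigma^2$.

Thus $\mathrm{Cov}(\tilde\zeta)\succeq\frac{\theta}{\theta+\omega(1-\theta)}\Sigma$. By Jensen's inequality, adding independent centered noise cannot decrease the mean of a convex function. Therefore

$$\mathbb E\Lambda(\tilde\zeta)\ge\sqrt{\frac{\theta}{\theta+\omega(1-\theta)}}\;\mathbb E\Lambda(\zeta).$$

Letting $D$ increase to the rank of $g$ completes the proof. ∎

### A.6 Proof of Corollary 5.1

For reversible $P$, the kernel $P^K$ has singular values $\sigma_l^K$ and left singular functions $u_l$. Theorem 4.2 with sample size $\lfloor n/K\rfloor$ gives the formula for $c_{\alpha,K}$.

By Jensen's inequality, $\mathbb E\Lambda_\alpha(\sum_l\sqrt{s_l}\,G_lu_l)$ is nondecreasing in each variance $s_l$. The variance $K\sigma_l^{2K}/(1-\sigma_l^{2K})$ decreases in $K$, because $x/(e^x-1)$ decreases on $(0,\infty)$. It is at most $K\rho^{2K-2}\sigma_l^2/(1-\sigma_l^2)$, and for $l=1$ it is at least $K\rho^{2K}$. The three claims follow. ∎
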